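# TEMPORAL DESIGN IS PATHWISE: A SECOND-MOMENT PROOF OF OPTIMAL QUOTIENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner sees endpoints of a controlled Markov process at legal holding times and must choose an action for a time it cannot query. The paper *Temporal Aliasing Is Arithmetic* shows that, on a family with unknown damping and an unidentifiable logarithm branch, an explicit learner does so with asymptotically optimal expected sample size. We give a short proof for the same learner under the same hypotheses. On every sample path, the evidence against wrong answers grows at the optimal rate, up to an error controlled by one martingale of centered counts. A second-moment bound on that martingale gives both the almost-sure limits and the mean stopping time. No exponential concentration inequality, covering net, good event, or stabilization time is needed. The argument also proves that paper's finite-quotient design theorem and yields a remainder that is uniform over the parameter set.

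## 1 Introduction

In the endpoint model of Anonymous (2027), cited below as [TA], a query fixes a starting state, an action, and a legal duration, and returns only the final state. The learner must name the optimal action at an excluded target duration with error probability at most $\eta$.

We take the main theorem of [TA] to be its culminating result, Theorem 7.1 on coupled end-to-end learning, whose proof there has thirteen lemmas. Its finite counterpart, Theorem 6.1, has a separate proof with eight more. We derive both from one deterministic estimate:

$$
|L_t-C^\star_{\rm ans}\,t|\le K\big(t^{5/6}+t^{1/3}X_t^*\big)\qquad\text{on every path, for every }t. \tag{1}
$$

Here $L_t$ is the smallest log-likelihood ratio of the truth against a wrong-answer model, $C^\star_{\rm ans}$ is the optimal information rate, and $X_t^*$ is the running maximum norm of the centered counts.

**Contributions.** (i) *A second-moment proof.* Since (1) has no exceptional event, it can be evaluated at a stopping time. Doob's inequality then gives $C^\star_{\rm ans}\mathbb E\tau\le\log(1/\eta)+K'(\mathbb E\tau)^{5/6}$, which yields the sharp constant.

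(ii) *One argument for two theorems.* Theorems 3.1 and 4.1 below contain every conclusion of Theorems 6.1 and 7.1 of [TA].

(iii) *A uniform remainder.* The pointwise limit in [TA] improves to $\mathbb E\tau=\log(1/\eta)/C^\star_{\rm ans}+O(\log^{5/6}(1/\eta))$, uniformly over the family.

**Scope.** The simplification concerns the convergence statements and the upper bound. The lower bound and the error guarantees have standard proofs, which we include. No result of [TA] is assumed. Besides optional stopping and elementary convexity, we use three textbook inequalities.

- *Doob:* a nonnegative submartingale satisfies $\mathbb E\max_{s\le n}S_s^2\le4\,\mathbb ES_n^2$.
- *Ville:* a nonnegative martingale with $M_0=1$ satisfies $\mathbb P(\sup_tM_t\ge x)\le1/x$.
- *Pinsker:* $D_{\rm KL}(p\|q)\ge\frac12\|p-q\|_1^2$.

## 2 Model and the Pathwise Evidence Law

Let $\mathcal E$ be a finite set of experiments, each with a finite outcome set. A model $\theta\in\Theta$ specifies outcome laws $p_e^\theta$ and an answer $c(\theta)$, where $c$ is not constant. Collect the probabilities in a vector $p^\theta=(p_e^\theta(y))_{e,y}$, and put $d(\theta,\vartheta):=\|p^\theta-p^\vartheta\|$. Unmarked norms are Euclidean.

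A *design* $w$ is a probability distribution on experiments. With $\mathcal H(\theta):=\{\vartheta:c(\vartheta)\ne c(\theta)\}$, define

$$
D_w(\theta,\vartheta):=\sum_ew(e)D_{\rm KL}(p_e^\theta\|p_e^\vartheta),\quad
\mathcal I(\theta,w):=\inf_{\vartheta\in\mathcal H(\theta)}D_w(\theta,\vartheta),\quad
C^\star_{\rm ans}(\theta):=\sup_w\mathcal I(\theta,w). \tag{2}
$$

Let $\mathcal W^\star(\theta)$ be the set of optimal designs. Suppose there are a design $w_0$ and constants $\nu,\kappa,\delta>0$ such that, for all models,

- **(A1)** $p_e^\theta(y)\ge\nu$;
- **(A2)** $D_{w_0}(\theta,\vartheta)\ge\kappa\,d(\theta,\vartheta)^2$;
- **(A3)** $d(\theta,\vartheta)\ge\delta$ whenever $c(\theta)\ne c(\vartheta)$.

In particular, $C^\star_{\rm ans}\ge\kappa\delta^2$. Both applications will be shown to satisfy these conditions.

Given observations $(E_s,Y_s)_{s\le t}$, set

$$
\ell_t(\vartheta):=\sum_{s\le t}\log p^\vartheta_{E_s}(Y_s),\qquad Z_t(\theta,\vartheta):=\ell_t(\theta)-\ell_t(\vartheta).
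$$

Put $\rho_t:=(t+1)^{-1/6}$ and $\gamma_t:=(t+1)^{-1/3}$. At each $t\ge0$, a *plug-in rule* uses the history to select a maximizer $\widehat\theta_t$ of $\ell_t$ and a design $v_t$, and then samples, subject to

$$
\mathcal I(\widehat\theta_t,v_t)\ge C^\star_{\rm ans}(\widehat\theta_t)-\rho_t,\qquad
E_{t+1}\sim\lambda_{t+1}:=(1-\gamma_t)v_t+\gamma_tw_0. \tag{3}
$$

Limits in $t$ refer to this rule run forever. There are finitely many histories of each length, so every selection is measurable. For the true model $\theta$, write

$$
L_t:=\inf_{\vartheta\in\mathcal H(\theta)}Z_t(\theta,\vartheta),\qquad
\widehat w_t:=\frac1t\sum_{s\le t}\delta_{E_s},\qquad
\bar\lambda_t:=\frac1t\sum_{s\le t}\lambda_s.
$$

**Theorem 2.1 (Evidence law for plug-in rules).** *Under (A1)–(A3), every plug-in rule satisfies, almost surely,*

$$
d(\theta,\widehat\theta_t)\to0,\qquad \widehat w_t-\bar\lambda_t\to0,\qquad
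\operatorname{dist}(\widehat w_t,\mathcal W^\star(\theta))\to0,\qquad L_t/t\to C^\star_{\rm ans}(\theta). \tag{4}
$$

*Let $\beta\ge0$, and let $\tau\ge1$ be a possibly infinite stopping time such that*

$$
L_t\le\beta+4\log(t+1)\qquad\text{whenever }1\le t<\tau. \tag{5}
$$

*Then*

$$
\mathbb E_\theta\tau\le\frac{\beta}{C^\star_{\rm ans}(\theta)}+K(1+\beta)^{5/6}, \tag{6}
$$

*where $K$ depends only on $\nu,\kappa,\delta$ and the number of pairs $(e,y)$.*

*Proof mechanism.* Every log-likelihood ratio is linear in the counts, so Cauchy–Schwarz controls all alternatives at once. Applied to $\widehat\theta_t$, this bounds the estimation error and hence the information lost in each round. Summing the losses gives (1). The full proof is in Appendix A.

**Proposition 2.2 (Information lower bound).** *Assume (A1), but allow any measurable experiment space, with integrals in (2). Let $0<\eta\le1/2$. Suppose a rule is uniformly $\eta$-correct: under every model, it stops and returns the right answer with probability at least $1-\eta$. Then*

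$$
C^\star_{\rm ans}(\theta)\,\mathbb E_\theta\tau\ge\mathrm{kl}(1-\eta,\eta)\ge\log(1/\eta)-2. \tag{7}
$$

Here $\mathrm{kl}$ is binary relative entropy. The restriction $\eta\le1/2$ is implicit in [TA]. Without it, a coin toss between two answers would violate the first inequality.

## 3 Optimal Legal Design on Finite Quotients

The legal experiments form the compact space $\mathcal E_{\rm src}=\mathcal X\times\mathcal A\times\mathcal U_{\rm src}$. The state and action sets are finite, and $\mathcal U_{\rm src}$ is a compact set of durations that avoids the target.

Let $\mathcal Q$ be a finite set of models with known laws $p_e^q$, continuous in $e$. For each $e$, these laws have a common finite support, on which they are at least $\nu>0$. Any two models differ at some legal experiment, and $\xi_0$ is a finitely supported legal design separating all pairs. A constant answer map needs no samples, so assume $c$ is not constant. Define $C^\star_{\rm ans}$ by (2), using all designs on $\mathcal E_{\rm src}$.

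Fix a finitely supported optimal design $\xi_q^\star$ for each $q$. The lexicographic choice in [TA] is one possibility. With $\widehat q_t$ the first likelihood maximizer in a fixed order, the learner samples from $(1-\gamma_t)\xi^\star_{\widehat q_t}+\gamma_t\xi_0$. It returns $c(\widehat q_t)$, and the policy attached to that answer, at

$$
\tau_\eta:=\inf\Big\{t\ge1:\min_{q'\in\mathcal H(\widehat q_t)}Z_t(\widehat q_t,q')\ge b_\eta\Big\},\qquad b_\eta:=\log\frac{|\mathcal Q|-1}{\eta}. \tag{8}
$$

**Theorem 3.1 (Finite-quotient complexity; Theorem 6.1 of [TA]).** *For $\eta\le1/2$, every uniformly $\eta$-correct legal rule obeys (7). An optimal design with at most $|\mathcal H(q)|+1$ atoms exists, and*

$$
C^\star_{\rm ans}(q)=\min_{\lambda\in\Delta(\mathcal H(q))}\ \max_{e\in\mathcal E_{\rm src}}\ \sum_{q'\in\mathcal H(q)}\lambda_{q'}D_{\rm KL}(p_e^q\|p_e^{q'}). \tag{9}
$$

*For every $\eta\in(0,1)$, the learner above is uniformly $\eta$-correct and makes only legal queries. Under $q$, almost surely, $\widehat q_t=q$ eventually, $\widehat w_t\Rightarrow\xi_q^\star$, and $L_t/t\to C^\star_{\rm ans}(q)$. Finally, $\mathbb E_q\tau_\eta/\log(1/\eta)\to1/C^\star_{\rm ans}(q)$ as $\eta\downarrow0$.*

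*Proof mechanism.* The learner visits only finitely many experiments, so Theorem 2.1 applies. A separating hyperplane gives (9). See Appendix B.

## 4 Coupled End-to-End Quotient Learning

On the states $\{1,2,3\}$, let

$$
J=\frac13\begin{bmatrix}-2&1&1\\1&-2&1\\1&1&-2\end{bmatrix},\qquad
A_{\rm rot}=\frac{\pi}{\sqrt3}\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix},\qquad g=(1/2,1,0)^\top.
$$

A parameter $\theta=(\alpha,k)\in[\alpha_-,\alpha_+]\times\{-3,-2,1,2\}$ gives the generators

$$
Q_{\rm safe}=0,\qquad Q^\theta_{\rm risk}=h^{-1}\big(3\alpha J+(2k+1)A_{\rm rot}\big).
$$

The two experiments start at state 1 and hold the risky action for $h/4$ or $3h/4$. Their endpoint laws are $p_1^\theta$ and $p_2^\theta$.

The target task has one step of length $h/2$ and terminal reward $Rg$. The safe action earns an extra reward $b$ at state 1. The constants $R,b,\Delta$ are positive, $\Lambda$ is the bound on exit rates, and

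$$
\alpha_->\frac{5\pi}{\sqrt3},\quad \frac{2\alpha_+}{h}\le\Lambda,\quad R+b\le1,\quad
\frac{Re^{-3\alpha_+/2}}{\sqrt3}+\Delta<b<\frac{Re^{-3\alpha_-/2}}{\sqrt3}-\Delta. \tag{10}
$$

The answer $c(\theta)$ is the sign of the risky action's advantage at state 1,

$$
\Gamma(\theta):=(-1)^kRe^{-3\alpha/2}/\sqrt3-b.
$$

The model set is the compact set $\Theta_\Delta:=\{\theta:|\Gamma(\theta)|\ge\Delta\}$. The fiber $F(\theta)$ consists of the models with the same two laws as $\theta$. Thus the source distance of [TA] is $\operatorname{dist}_{\rm src}(\vartheta,F(\theta))=\max_e\|p_e^\vartheta-p_e^\theta\|_1$. Define $C^\star_{\rm branch}$ as in (2), with the branch $k$ in place of the answer.

The learner takes the lexicographically first likelihood maximizer $\widehat\theta_t$. It samples from $(1-\gamma_t)v_t+\gamma_tw_0$, where

$$
w_0=(1/2,1/2),\qquad v_t:=\arg\max_w\{\mathcal I(\widehat\theta_t,w)-\rho_t\|w\|^2\}. \tag{11}
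$$

Let $N_{e,y}$ count the occurrences of $(e,y)$ up to time $t$, let $N_e=\sum_yN_{e,y}$, and put

$$
M_t(\vartheta):=\prod_{e=1}^2\frac{2\prod_yN_{e,y}!}{(N_e+2)!\,\prod_yp_e^\vartheta(y)^{N_{e,y}}},\qquad
\mathcal C_t:=\{\vartheta\in\Theta_\Delta:M_t(\vartheta)<1/\eta\}. \tag{12}
$$

The time $\tau_\eta$ is the first at which $\mathcal C_t$ no longer contains models of both answers. The output is the surviving answer, or $c(\widehat\theta_t)$ if none survives.

**Theorem 4.1 (Coupled learning; Theorem 7.1 of [TA], with a remainder).** *For every $\eta\in(0,1)$, the learner stops almost surely and is uniformly $\eta$-correct. For every $\theta\in\Theta_\Delta$ we have $C^\star_{\rm branch}(\theta)=0<C^\star_{\rm ans}(\theta)$, and almost surely*

$$
\operatorname{dist}_{\rm src}(\widehat\theta_t,F(\theta))\to0,\quad
\operatorname{dist}(\widehat w_t,\mathcal W^\star(\theta))\to0,\quad
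\frac1t\inf_{\vartheta\in\mathcal H(\theta)}\log M_t(\vartheta)\to C^\star_{\rm ans}(\theta). \tag{13}
$$

*There is a constant $K$ such that, for all $\theta\in\Theta_\Delta$ and $\eta\le1/2$,*

$$
-K\le\mathbb E_\theta\tau_\eta-\frac{\log(1/\eta)}{C^\star_{\rm ans}(\theta)}\le K\log^{5/6}(1/\eta). \tag{14}
$$

*In particular, $\mathbb E_\theta\tau_\eta/\log(1/\eta)\to1/C^\star_{\rm ans}(\theta)$, which is optimal by (7).*

*Proof mechanism.* One complex eigenvalue $z$ describes the family. The two source laws correspond to $z$ and $z^3$, and the target to $z^2$. This gives the fibers and (A3). The mixture statistic differs from $L_t$ only by $\log M_t(\theta)$, which gives (5). See Appendix C.

## 5 Related Work, Scope, and Conclusion

**Positioning.** The models, learners, and first-order theorems are due to [TA]. Randomized maximum-likelihood design and the max–min constant go back to Chernoff (1959), and Albert (1961) treats infinite parameter sets.

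The usual upper-bound proof shows that a bad event at time $t$ has summable probability and then sums $\mathbb P(\tau>t)$. This is the route of [TA], Garivier & Kaufmann (2016), and Degenne et al. (2019). The much more general attainability theorem of Degenne & Serré (2026), for a different algorithm, also sums lower-tail probabilities.

The closest argument we know is that of Poiani et al. (2025), for deterministic tracking in sub-Gaussian exponential families. Following Degenne et al. (2019), they add up per-round information values instead of proving that the optimizers converge. Step 3 of Lemma A.1 uses that idea. Their proof still needs a concentration inequality, a sequence of good events, and a burn-in period. Keeping the fluctuation $X_t^*$ inside the estimate removes all three.

| Task | [TA] | This paper |
|---|---|---|
| Control all alternatives | nets and union bounds | Cauchy–Schwarz |
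| Localize the estimate | Azuma–Hoeffding tails | one deterministic inequality |
| Show the design is good | Berge's theorem, stabilization time | Lipschitz bound on the value |
| Bound the mean | burn-in, tail sums, $\varepsilon\downarrow0$ | one expectation at $\tau\wedge n$ |

The individual devices are classical. Taking expectations at a stopping time is Wald's (1947) method, and Hoeffding (1960) used stopped second moments for sample-size lower bounds. Step 2 of Lemma A.1 is the "basic inequality" of M-estimation (van de Geer, 2000). Proposition 2.2 is the usual change of measure (Kaufmann et al., 2016). Mixture martingales go back to Ville and Wald (see Robbins, 1970), and the lower bound on $M_t$ in Appendix C uses the same multinomial estimate as [TA]. Our contribution is the estimate (1) and its use in place of the whole tail analysis.

**Scope and conclusion.** The proof uses finite outcome sets and separated answer classes. Both are present in [TA], but several of the works above do without them. The constant in (14) depends on the margin $\Delta$, and we do not claim that the exponent $5/6$ is sharp. In this setting, a variance bound on the counts is enough to prove optimal expected sample size.

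## AI USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI system. All proofs appear in Appendices A–D. They use no numerical computation and have not been machine-checked.

## A Evidence-Law and Lower-Bound Proofs

Fix the true model $\theta$ and write $C=C^\star_{\rm ans}(\theta)$. The notation $x\lesssim y$ means $x\le Ky$. Here and below, $K$, $K_1$ depend only on $\nu,\kappa,\delta$ and the number of pairs $(e,y)$.

As an infimum of linear functions, $\mathcal I(\theta,\cdot)$ is concave. By (A1), its values lie in $[0,\log(1/\nu)]$. Moreover,

$$
|\mathcal I(\theta,w)-\mathcal I(\theta',w')|\lesssim d(\theta,\theta')+\|w-w'\|. \tag{15}
$$

If the two answers differ, this follows from boundedness and (A3). If they agree, both infima run over the same set, and $D_w(\theta,\vartheta)$ has uniformly bounded derivatives in $(w,p^\theta)$ for probabilities in $[\nu,1]$. In particular, optimal designs exist.

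### A.1 The pathwise estimate

Let $N_{e,y}(t)$ count the occurrences of $(e,y)$ up to time $t$. Define

$$
X_t(e,y):=N_{e,y}(t)-\sum_{s\le t}\lambda_s(e)p_e^\theta(y),\qquad
X_t^*:=\max_{s\le t}\|X_s\|,\qquad V_t:=t^{5/6}+t^{1/3}X_t^*.
$$

**Lemma A.1 (Pathwise estimate).** *On every path and for every $t\ge1$,*

$$
d(\theta,\widehat\theta_t)\lesssim t^{-2/3}X_t^*,\qquad
0\le Ct-t\,\mathcal I(\theta,\bar\lambda_t)\lesssim V_t,\qquad
|L_t-Ct|\lesssim V_t.
$$

*Proof.* **Step 1: all alternatives at once.** By the definition of $X_t$,

$$
Z_t(\theta,\vartheta)=tD_{\bar\lambda_t}(\theta,\vartheta)+\langle X_t,\log p^\theta-\log p^\vartheta\rangle.
$$

The logarithm is $\nu^{-1}$-Lipschitz on $[\nu,1]$. Hence Cauchy–Schwarz gives, for every $\vartheta$,

$$
|Z_t(\theta,\vartheta)-tD_{\bar\lambda_t}(\theta,\vartheta)|\le\nu^{-1}X_t^*\,d(\theta,\vartheta). \tag{16}
$$

**Step 2: the estimate.** Since $\sum_{s=1}^ts^{-1/3}\ge t^{2/3}$, we have $t\bar\lambda_t\ge t^{2/3}w_0$ coordinatewise. Put $d_t=d(\theta,\widehat\theta_t)$. Maximality of the likelihood, (16), and (A2) give

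$$
0\ge Z_t(\theta,\widehat\theta_t)\ge\kappa t^{2/3}d_t^2-\nu^{-1}X_t^*d_t.
$$

This is the first claim.

**Step 3: the lost information.** Take $w^\star\in\mathcal W^\star(\theta)$. By (3), $\mathcal I(\widehat\theta_s,w^\star)-\mathcal I(\widehat\theta_s,v_s)\le\rho_s$. Apply (15) to both terms, using $\|\lambda_{s+1}-v_s\|\le2\gamma_s$. For $s\ge1$, this gives

$$
C-\mathcal I(\theta,\lambda_{s+1})\lesssim\rho_s+\gamma_s+d_s\lesssim s^{-1/6}+s^{-2/3}X_s^*.
$$

The first round loses at most $C\lesssim1$. By concavity and summation,

$$
0\le Ct-t\,\mathcal I(\theta,\bar\lambda_t)\le\sum_{s=1}^t\big(C-\mathcal I(\theta,\lambda_s)\big)\lesssim V_t.
$$

This is the second claim. Since $d$ is bounded, taking infima over $\mathcal H(\theta)$ in (16) gives $|L_t-t\,\mathcal I(\theta,\bar\lambda_t)|\lesssim X_t^*\le V_t$. The third claim follows. □

### A.2 Proof of Theorem 2.1

Each increment of $X$ is a random coordinate unit vector minus its conditional mean. So $X$ is a martingale and $\|X_t\|^2-t$ is a supermartingale. For a bounded stopping time $\sigma$, Doob's inequality applied to $\|X_{t\wedge\sigma}\|$ gives

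$$
\mathbb E(X_\sigma^*)^2\le4\,\mathbb E\|X_\sigma\|^2\le4\,\mathbb E\sigma. \tag{17}
$$

**Limits.** By (17), the series $\sum_j2^{-4j/3}(X^*_{2^j})^2$ has finite mean, so its terms tend to zero almost surely. Since $X^*$ is nondecreasing, $X_t^*=o(t^{2/3})$, and therefore $V_t=o(t)$. Lemma A.1 now gives $d_t\to0$, $L_t/t\to C$, and $\mathcal I(\theta,\bar\lambda_t)\to C$.

Also $\widehat w_t(e)-\bar\lambda_t(e)=t^{-1}\sum_yX_t(e,y)\to0$. By (15), every limit point of $\widehat w_t$ in the compact simplex is optimal. This proves (4).

**Mean stopping time.** For $n\ge1$, put $\sigma=\tau\wedge n$ and $\mu=\mathbb E\sigma$. Combine (5) with Lemma A.1 at time $\sigma-1$. Since $V$ is nondecreasing and $C+4\log\sigma\lesssim V_\sigma$,

$$
C\sigma\le\beta+K_1V_\sigma.
$$

This also holds when $\sigma=1$. Jensen, Cauchy–Schwarz, and (17) give

$$
\mathbb EV_\sigma\le\mu^{5/6}+(\mathbb E\sigma^{2/3})^{1/2}(4\mu)^{1/2}\le3\mu^{5/6}.
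$$

Hence

$$
C\mu\le\beta+3K_1\mu^{5/6}. \tag{18}
$$

One of the two terms on the right is at least $C\mu/2$. As $C\ge\kappa\delta^2$, it follows that

$$
\mu\le\max\{2\beta/C,\,(6K_1/C)^6\}\lesssim1+\beta.
$$

Insert this into the right side of (18) and let $n\to\infty$. Monotone convergence gives (6). □

### A.3 Proof of Proposition 2.2

If $\mathbb E_\theta\tau=\infty$, we read the left side of (7) as infinite. Otherwise fix $\vartheta\in\mathcal H(\theta)$ and write $Z_t=Z_t(\theta,\vartheta)$. The rule's randomization is the same under both models, so $e^{-Z_t}$ is the likelihood ratio of the history at time $t$.

Let $A$ be the event that the rule stops and returns $c(\theta)$. For $G\in\{A,A^c\}$, summing over the events $\{\tau=t\}$ gives $\mathbb P_\vartheta(G)\ge\mathbb E_\theta[e^{-Z_\tau}\mathbf 1_G]$. By Jensen's inequality conditionally on $G$,

$$
\mathbb E_\theta[Z_\tau\mathbf 1_G]\ge\mathbb P_\theta(G)\log\frac{\mathbb P_\theta(G)}{\mathbb P_\vartheta(G)},
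$$

with both sides zero if $\mathbb P_\theta(G)=0$. Add the two inequalities. Since $\mathbb P_\theta(A)\ge1-\eta\ge\eta\ge\mathbb P_\vartheta(A)$, we obtain $\mathbb E_\theta Z_\tau\ge\mathrm{kl}(1-\eta,\eta)$.

The increments of $Z$ are bounded, and $\{\tau\ge s\}$ is decided before $Y_s$ is seen. Therefore

$$
\mathbb E_\theta Z_\tau=\sum_{s\ge1}\mathbb E_\theta\big[\mathbf 1_{\{\tau\ge s\}}D_{\rm KL}(p^\theta_{E_s}\|p^\vartheta_{E_s})\big]=\mathbb E_\theta\tau\cdot D_\xi(\theta,\vartheta).
$$

Here $\xi$ is the design proportional to $\sum_s\mathbb P_\theta(\tau\ge s,E_s\in\cdot)$, or any design if $\mathbb E_\theta\tau=0$. It does not depend on $\vartheta$, so taking the infimum over $\vartheta$ gives the first inequality of (7). For the second,

$$
\mathrm{kl}(1-\eta,\eta)-\log(1/\eta)=(1-2\eta)\log(1-\eta)+2\eta\log\eta\ge-\log2-2/e>-2.\qquad\square
$$

## B Finite-Quotient Design Proofs

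*Proof of Theorem 3.1.* The lower bound is Proposition 2.2.

**Optimal designs and duality.** Fix $q$ and let $a(e):=(D_{\rm KL}(p_e^q\|p_e^{q'}))_{q'\in\mathcal H(q)}$. Each probability is continuous in $e$ and is either zero or at least $\nu$. So the supports are locally constant and $a$ is continuous.

The vectors $\int a\,d\xi$ therefore form the compact convex set $\mathcal V=\operatorname{conv}a(\mathcal E_{\rm src})$. The smallest coordinate attains its maximum $C=C^\star_{\rm ans}(q)$ at some $a^\star\in\mathcal V$. By Carathéodory's theorem, $a^\star$ is a convex combination of at most $|\mathcal H(q)|+1$ points $a(e)$. The sorted optimal representations of that length form a nonempty compact set, so the lexicographic choice of [TA] exists.

Separate $\mathcal V$ by a hyperplane from the disjoint open convex set $\{x:\min_{q'}x_{q'}>C\}$. The separating functional is bounded below on the latter set, so it can be normalized to a probability vector $\lambda$. It then satisfies $\max_e\langle\lambda,a(e)\rangle\le C$. Conversely, every probability vector $\lambda$ satisfies $\max_e\langle\lambda,a(e)\rangle\ge\langle\lambda,a^\star\rangle\ge C$. This proves (9).

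**Limits.** Let $\mathcal E$ be the union of the supports of $\xi_0$ and all the $\xi_q^\star$. It is finite and legal, and it contains every query. Restricting designs to $\mathcal E$ changes no $C^\star_{\rm ans}(q)$.

Take the common supports as outcome sets, so that (A1) holds. Conditions (A2) and (A3) hold with $w_0=\xi_0$, because $\mathcal Q$ is finite and $\xi_0$ separates all pairs. The learner is a plug-in rule with $v_t=\xi^\star_{\widehat q_t}$. By (4) and finiteness, $\widehat q_t=q$ eventually. Hence $\lambda_t$, $\bar\lambda_t$, and $\widehat w_t$ all tend to $\xi_q^\star$. The limit of $L_t/t$ is also in (4).

**Stopping.** Let $1\le t<\tau_\eta$. If $c(\widehat q_t)\ne c(q)$, then $L_t\le Z_t(q,\widehat q_t)\le0$. Otherwise $\mathcal H(\widehat q_t)=\mathcal H(q)$, and $L_t\le\min_{q'\in\mathcal H(q)}Z_t(\widehat q_t,q')<b_\eta$. Thus (5) holds with $\beta=b_\eta$, and (6) shows that $\tau_\eta$ is almost surely finite.

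A wrong answer requires one of the $|\mathcal Q|-1$ mean-one martingales $e^{Z_t(q',q)}$, $q'\ne q$, to reach $e^{b_\eta}$. By Ville's inequality, this has probability at most $\eta$. Finally, (6) and (7) give the limit of $\mathbb E_q\tau_\eta/\log(1/\eta)$. □

## C Coupled-Family Proofs

*Proof of Theorem 4.1.* **Conditions (A1) and (A2).** The off-diagonal risky rates are $(\alpha\pm(2k+1)\pi/\sqrt3)/h$, which are positive by (10). So $P(u):=e^{uhQ^\theta_{\rm risk}}$ has positive entries for $u>0$, and compactness gives (A1). Pinsker's inequality gives (A2) with $\kappa=1/4$.

**Fibers.** Let $\omega=e^{2\pi i/3}$ and $f=(1,\omega,\omega^2)^\top$. Then $Jf=-f$, $A_{\rm rot}f=i\pi f$, and

$$
P(u)f=e^{u(-3\alpha+i\pi(2k+1))}f,\qquad g=\tfrac12\mathbf 1+\tfrac1{\sqrt3}\operatorname{Im}f. \tag{19}
$$

Write $z=z(\theta)$ for the eigenvalue at $u=1/4$. The means of $f$ under $p_1^\theta$ and $p_2^\theta$ are $z$ and $z^3$. A law on three states is determined by the mean of $f$, since $1,\omega,\omega^2$ are not collinear.

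Two models thus share a fiber exactly when they share $z$, that is, when their dampings agree and their branches agree modulo 4. The branches pair up as $\{-3,1\}$ and $\{-2,2\}$. Partners have the same $\Gamma$, so every fiber in $\Theta_\Delta$ contains two branches. Hence $C^\star_{\rm branch}=0$.

**Answers and (A3).** The vector $g$ has its strict maximum at state 2 and its strict minimum at state 3. Since $P(1/2)$ is positive, safe is optimal at state 2 and risky at state 3. By (19), the risky advantage at state 1 is $R\operatorname{Im}(z^2)/\sqrt3-b=\Gamma(\theta)$.

We have $|z|\le1$ and $|z(\theta)-z(\vartheta)|\le\|p_1^\theta-p_1^\vartheta\|_1\le\sqrt3\,d(\theta,\vartheta)$. So models with opposite answers satisfy

$$
2\Delta\le|\Gamma(\theta)-\Gamma(\vartheta)|\le2R\,d(\theta,\vartheta).
$$

This is (A3) with $\delta=\Delta/R$. By (10), the models $(\alpha_-,2)$ and $(\alpha_+,2)$ lie in $\Theta_\Delta$ and have opposite answers. Section 2 therefore applies, and $C^\star_{\rm ans}\ge\Delta^2/(4R^2)>0$.

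**Sampling.** The likelihood maximizer exists by compactness. The objective in (11) is continuous by (15) and strictly concave, so it has a unique maximizer. As $0\le\|w\|^2\le1$, that maximizer satisfies (3). The first two limits of (13) now follow from (4).

**The mixture.** Observing $(e,y)$ multiplies $M_t(\theta)$ by

$$
\frac{N_{e,y}+1}{(N_e+3)\,p_e^\theta(y)},
$$

which has conditional mean one. Since $M_0=1$, Ville's inequality shows that $\sup_tM_t(\theta)$ is almost surely finite, and is below $1/\eta$ with probability at least $1-\eta$.

The $e$-th factor of $M_t(\theta)$ equals $2/((N_e+1)(N_e+2))$ divided by a multinomial probability. Hence $M_t(\theta)\ge(t+1)^{-4}$ on every path. Together, the two bounds give $\log M_t(\theta)=o(t)$ almost surely. Directly from (12),

$$
\inf_{\vartheta\in\mathcal H(\theta)}\log M_t(\vartheta)=L_t+\log M_t(\theta). \tag{20}
$$

With (4), this proves the third limit of (13).

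**Stopping.** Since $\mathcal C_0=\Theta_\Delta$, we have $\tau_\eta\ge1$. For $t<\tau_\eta$, the set $\mathcal C_t$ meets $\mathcal H(\theta)$, so (20) gives

$$
L_t<\log(1/\eta)+4\log(t+1).
$$

This is (5) with $\beta=\log(1/\eta)$. Then (6) gives almost-sure stopping and the upper bound in (14).

When $\sup_tM_t(\theta)<1/\eta$, the true model stays in $\mathcal C_t$ and the returned answer is correct. So the learner is uniformly $\eta$-correct, and (7) gives the lower bound in (14). □

## D Group-Law and Aliasing Proofs

The headline claim of [TA] also includes two structural results, its Theorems 2.1 and 3.1. Their original proofs are already short, and nothing above uses them. We record them for completeness and claim no new idea.

**Proposition D.1 (Group law).** *Let $\mathcal T$ be the closed additive group generated by $\Delta_1,\dots,\Delta_m>0$. Suppose $e^{\Delta_jQ}=e^{\Delta_j\widetilde Q}$ for all $j$. Then $e^{tQ}=e^{t\widetilde Q}$ on $\mathcal T$. Either $\mathcal T=\mathbb R$ and $Q=\widetilde Q$, or the integer span of the $\Delta_j$ equals $\mathcal T=h\mathbb Z$ for a unique $h>0$. In the second case, $e^{hQ}=\prod_j(e^{\Delta_jQ})^{b_j}$ for any integers with $\sum_jb_j\Delta_j=h$, and its powers give every $e^{nhQ}$.*

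*Proof.* Two continuous homomorphisms on $\mathbb R$ agree on a closed subgroup, which here contains $\mathcal T$. A nonzero subgroup of $\mathbb R$ is dense or cyclic. In the dense case, differentiate at zero. In the cyclic case, use the homomorphism property. □

**Proposition D.2 (Decision aliasing).** *Let all source times lie in $h\mathbb Z$, and let the target be $rh$ with $0<r\notin\mathbb Z$. Take $\alpha\ge\pi/\sqrt3$ and $\alpha_0>0$ with $2\max\{\alpha,\alpha_0\}\le\Lambda h$. Consider the irreducible generators $Q_{\rm safe}=3\alpha_0J/h$ and $Q^\pm_{\rm risk}=(3\alpha J\pm A_{\rm rot})/h$, with terminal reward $g$.*

*The two models have the same adaptive transcript laws and opposite optimal actions at state 1, each with gap $\gamma=e^{-3\alpha r}|\sin\pi r|/\sqrt3$. Every almost surely finite learner has, in one of the models, error probability at least $1/2$ and expected regret at least $\gamma/2$.*

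*Proof.* A $3\times3$ stochastic matrix is determined by its action on $f$. By (19) with $k=0,-1$, the risky eigenvalues at time $uh$ are $e^{-3\alpha u\pm i\pi u}$. They agree at integer $u$. So all source kernels agree, and hence so do the laws of transcripts and outputs.

By (19), the target values at state 1 are $1/2$ for the safe action and $1/2\pm e^{-3\alpha r}\sin(\pi r)/\sqrt3$ for the risky one. The two probabilities of choosing the wrong action there sum to one, and each such error costs $\gamma$. □
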